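\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{\textbf{Linear Convergence of Dynamic String Averaging Projection Methods: Necessity of Linear Regularity and Resilience of the Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in Euclidean space a dynamic string averaging projection method cannot speed up: along any orbit, the number of iterations needed to halve the distance to the solution set drops at most by a factor which is exponential in the dimension and independent of the sets. It follows that bounded linear regularity is necessary for linear convergence with a common ratio, for any finite number of convex sets, and that such convergence always survives geometrically decaying perturbations. The exponential dependence on the dimension cannot be avoided. In infinite dimensions both conclusions fail: there are five convex sets for which all exact orbits converge linearly with a prescribed ratio, while geometrically small errors make the convergence arbitrarily slow.
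\end{abstract}

\section{Introduction}

Let $C_i$, $i\in I:=\{1,\ldots,M\}$, be closed and convex subsets of a real Hilbert space $\HH$ with $C:=\bigcap_{i\in I}C_i\neq\emptyset$. In order to find a point of $C$, the \emph{dynamic string averaging (SA) projection method} \cite{CEH,CZ} computes
\begin{equation}\label{eq:method}
x^{k+1}:=T_kx^k,\qquad T_k:=\sum_{n=1}^{N_k}\omega_n^k\prod_{j\in J_n^k}P_{C_j},
\end{equation}
where the \emph{strings} $J_n^k$ are ordered subsets of $I$ and the weights $\omega_n^k$ sum to one. We always assume that there are $m,s\geq1$ and $\omega\in(0,1]$ such that
\begin{equation}\label{eq:standing}
|J_n^k|\leq m,\qquad \omega_n^k\geq\omega,\qquad\text{every $i\in I$ occurs in a string of one of }T_k,\ldots,T_{k+s-1}
\end{equation}
for all $k$ and $n$. Cyclic, almost cyclic, block iterative and simultaneous projection methods are of this form. A sequence $\{x^k\}_{k\geq i}$ satisfying \eqref{eq:method} is an \emph{exact orbit}. An \emph{inexact orbit} is a sequence $\{x^k\}_{k\geq 0}$ with
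\begin{equation}
\|x^{k+1}-T_kx^k\|\leq e_k,\qquad \sum_{k=0}^\infty e_k<\infty.
\end{equation}
Such errors are introduced on purpose in the superiorization methodology \cite{CDH}, where they typically decay geometrically. We say that a sequence \emph{converges linearly with ratio} $q\in(0,1)$ if $\|x^k-x^\infty\|\leq cq^k$ for some $x^\infty\in C$ and some constant $c$, which may depend on the sequence.

Our starting point is the following result of Bargetz, Reich and Zalas \cite[Theorem 9 and Example 16]{BRZ}. Its first part extends a long line of work on cyclic and simultaneous projections; see, for example, \cite{BB,DH,GPR}.

\begin{theorem}\label{th:BRZ}
\begin{enumerate}[(i)]
\item If the family $\{C_i\mid i\in I\}$ is boundedly linearly regular, then the exact orbits starting in a given bounded set converge linearly with a common ratio.
\item Let $\{x^k\}$ be an inexact orbit. If for every $i$ there are $x_i^\infty\in C$, $c_i>0$ and $q_i\in(0,1)$ with $\|T_k\cdots T_ix^i-x_i^\infty\|\leq c_iq_i^{k-i}$ for $k\geq i$, then $x^k\to x^\infty\in C$ and
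\begin{equation}\label{eq:BRZ}
\|x^{k+1}-x^\infty\|\leq c_iq_i^{k-i}+2\sum_{l=i}^\infty e_l,\qquad k\geq i.
\end{equation}
\end{enumerate}
\end{theorem}

Two questions remain. First, is linear regularity necessary for linear convergence? Second, does the perturbed orbit itself converge linearly when the errors decay geometrically? In order to deduce this from \eqref{eq:BRZ}, one has to let $i$ grow with $k$, and without regularity nothing is known about the constants $c_i$. We show that the answer to both questions is decided by the dimension of $\HH$.

\begin{theorem}\label{th:main}
\begin{enumerate}[(i)]
\item Let $\dim\HH<\infty$. For every dynamic SA projection method the following statements are equivalent:
\begin{enumerate}[(a)]
\item The family $\{C_i\mid i\in I\}$ is boundedly linearly regular.
\item For every bounded set $S$, the exact orbits with $x^0\in S$ converge linearly with a common ratio.
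\item For every bounded set $S$ and every $a\in(0,1)$, the inexact orbits with $x^0\in S$ and $e_k\leq a^k$ converge linearly with a common ratio.
\end{enumerate}
\item Let $\dim\HH=\infty$, $q\in(0,1)$ and $\alpha_k\to0$. There are five closed and convex sets and an almost cyclic projection method such that every exact orbit converges linearly with ratio $q$, while some inexact orbit with $e_k\leq q^k$ satisfies $d(x^k,C)\geq\alpha_k$ for infinitely many $k$. This family is not boundedly linearly regular.
\end{enumerate}
\end{theorem}

The difficulty in (b)$\Rightarrow$(a) is that the constant $c$ depends on the orbit. If $c$ were a fixed multiple of $d(x^0,C)$, then a fixed number of iterations would halve the distance to $C$, and (a) would follow easily. What has to be excluded is an orbit which is slow for a long time and then becomes fast. For subspaces, linearity provides the missing uniformity, and cyclic projections converge either uniformly or arbitrarily slowly \cite{BGM,BBL,BDH}. For alternating projections between two convex sets, the necessity of linear regularity is due to Luke, Teboulle and Thao \cite{LTT}; in that case the quotient of two consecutive step lengths never decreases. This is the closest earlier result, and it involves no dimension. For three subspaces, however, a dimension-free bound is already false (Example \ref{ex:subspaces}). We are not aware of an earlier proof of (b)$\Rightarrow$(a) even for cyclic projections onto three convex sets. Recent work on perturbed SA methods, such as \cite{BC,RC}, deals with convergence and boundedness.

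Section \ref{sec:prelim} collects notation and two auxiliary facts. In Section \ref{sec:exact} we bound the possible speed-up of an exact orbit and deduce that, for every family of sets, the asymptotic ratio and the regularity constant determine each other up to constants. Section \ref{sec:inexact} treats perturbations and superiorization, and shows that the assumption of a common ratio cannot be dropped. In Section \ref{sec:dimension} we show that our bound has the right order of growth in the dimension and prove Theorem \ref{th:main}(ii).

\section{Preliminaries}\label{sec:prelim}

We write $t_+:=\max\{t,0\}$ and apply this coordinatewise to vectors in $\RR^n$. For a nonempty, closed and convex set $A$, the metric projection $P_A$ is nonexpansive and satisfies
\begin{equation}\label{eq:proj}
\langle y-P_Ay,z-P_Ay\rangle\leq0,\qquad y\in\HH,\ z\in A.
\end{equation}
In particular,
\begin{equation}\label{eq:recession}
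A-v\subseteq A\quad\Longrightarrow\quad\langle P_Ay,v\rangle\leq\langle y,v\rangle\ \text{ for all }y\in\HH.
\end{equation}
Throughout the paper we put
\[
r(x):=\max_{i\in I}d(x,C_i)\leq d(x,C),\qquad L:=\frac{ms}{\omega},\qquad S_k:=T_{k+s-1}\cdots T_k,
\]
and we call $S_k$ a \emph{sweep}.

\begin{definition}
The family $\{C_i\mid i\in I\}$ is \emph{$\kappa$-linearly regular over} $S\subseteq\HH$ if $d(x,C)\leq\kappa r(x)$ for all $x\in S$. It is \emph{boundedly linearly regular} if such a $\kappa$ exists for every bounded $S$.
\end{definition}

The first lemma is standard; compare \cite{BRZ,BRZas}.

\begin{lemma}\label{lem:fejer}
Let $\{x^k\}$ be an inexact orbit and let $l>k$. Then
\[
\|x^l-T_{l-1}\cdots T_kx^k\|\leq\sum_{j=k}^{l-1}e_j\qquad\text{and}\qquad \|x^l-P_Cx^k\|\leq d(x^k,C)+\sum_{j=k}^{l-1}e_j.
\]
If $d(x^k,C)\to0$, then $x^k\to x^\infty\in C$ and $\|x^k-x^\infty\|\leq2d(x^k,C)+\sum_{j\geq k}e_j$.
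\end{lemma}

\begin{proof}
Both inequalities follow by induction, since each $T_j$ is nonexpansive and fixes the points of $C$. The second one gives $\|x^l-x^k\|\leq2d(x^k,C)+\sum_{j\geq k}e_j$, which implies the last assertion.
\end{proof}

The second lemma is an approximate form of the classical fact that $\RR^D$ contains at most $2D$ unit vectors with pairwise nonpositive inner products \cite{Rankin}.

\begin{lemma}\label{lem:vectors}
If $u_1,\ldots,u_N\in\RR^D$ are unit vectors and $\sum_{t,t'}\langle u_t,u_{t'}\rangle_+\leq AN$, then $N\leq2AD$.
\end{lemma}

\begin{proof}
Let $g_{tt'}:=\langle u_t,u_{t'}\rangle$. Since $\sum g_{tt'}=\|\sum u_t\|^2\geq0$, we have $\sum|g_{tt'}|\leq2AN$. The symmetric matrix $(g_{tt'})$ has trace $N$ and rank at most $D$. Hence $N^2\leq D\sum g_{tt'}^2\leq D\sum|g_{tt'}|\leq2ADN$.
\end{proof}

\section{Exact orbits of string averaging projection methods}\label{sec:exact}

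We begin with a Fej\'er type inequality in which the reference point need not be feasible. For $w\in C$ it is essentially the first step in the proof of \cite[Theorem 9]{BRZ}.

\begin{lemma}\label{lem:sweep}
For all $k\geq0$ and all $x,w\in\HH$, we have
\begin{equation}\label{eq:sweep}
\|S_kx-w\|^2\leq\|x-w\|^2-\frac1L\,r(x)^2+4L\,r(x)\,r(w).
\end{equation}
In particular,
\begin{equation}\label{eq:decrease}
d(S_kx,C)^2\leq d(x,C)^2-\frac1L\,r(x)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $y'=P_{C_i}y$. By \eqref{eq:proj}, $\langle y-y',w-y'\rangle\leq\langle y-y',w-P_{C_i}w\rangle\leq\|y-y'\|\,r(w)$. Thus
\begin{equation}\label{eq:one}
\|y'-w\|^2\leq\|y-w\|^2-\|y-y'\|^2+2r(w)\|y-y'\|.
\end{equation}
Let $x^k=x,\ldots,x^{k+s}=S_kx$ be the exact iterates. Denote by $\delta_{p,n}$ the sum of the squared lengths of the projection steps made by the string $J_n^p$ when applied to $x^p$. Put $\delta_p:=\sum_n\omega_n^p\delta_{p,n}$ and $\delta:=\sum_{p=k}^{k+s-1}\delta_p$. We sum \eqref{eq:one} along each string, and use the convexity of $\|\cdot\|^2$ and the Cauchy--Schwarz inequality to obtain
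\begin{equation}\label{eq:delta}
\|S_kx-w\|^2\leq\|x-w\|^2-\delta+2r(w)\sqrt{ms\delta}.
\end{equation}
The choice $w=x$ shows that $\sqrt{ms\delta}\leq2ms\,r(x)\leq2L\,r(x)$.

On the other hand, $\|x^{p+1}-x^p\|\leq\sqrt{m\delta_p}$, and if $i\in J_n^p$, then $d(x^p,C_i)\leq\sqrt{m\delta_{p,n}}\leq\sqrt{m\delta_p/\omega}$. Since every index occurs during the sweep, $r(x)\leq\sum_p\sqrt{m\delta_p/\omega}\leq\sqrt{L\delta}$. Inserting both bounds in \eqref{eq:delta}, we get \eqref{eq:sweep}. For \eqref{eq:decrease}, take $w=P_Cx$.
\end{proof}

By \eqref{eq:decrease}, $r(x^k)\to0$ along every exact orbit. If $\dim\HH<\infty$, then $d(x^k,C)\to0$ by compactness, so the orbit converges to a point of $C$. The next theorem says that a single fast halving of the distance, however late it occurs, forces an error bound at all the earlier iterates.

\begin{theorem}[No speed-up]\label{th:speed}
Let $\dim\HH=D<\infty$ and put $\Gamma:=(128L^2)^{769L^2}$. Let $\{x^k\}$ be an exact orbit such that
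\begin{equation}\label{eq:halving}
d(x^{j+h},C)\leq\tfrac12\,d(x^j,C)
\end{equation}
for some $j$ and some $h\geq1$. Then every iterate $x^i$ with $i\leq j$ has the following properties:
\begin{enumerate}[(i)]
\item $d(x^i,C)\leq\Gamma^D\sqrt h\;r(x^i)$.
\item $d(x^{i+h'},C)\leq\frac12d(x^i,C)$ for all $h'\geq4sL\,\Gamma^{2D}h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is that each time the quotient $d(\cdot,C)/r(\cdot)$ drops by a fixed factor, the orbit has to turn into a new direction, which is nearly obtuse to the previous ones.

We may assume that $x^i\notin C$. Put $y^k:=x^{i+ks}$, $d_k:=d(y^k,C)$ and $r_k:=r(y^k)$. The $h$ iterations in \eqref{eq:halving} belong to at most $h$ consecutive sweeps. Since the distance to $C$ is nonincreasing, there are $0\leq a<b\leq a+h$ with $d_b\leq d_a/2$. We may assume that $d_a>0$; otherwise we replace $a$ by the last index with $d_a>0$ and $b$ by $a+1$. For $k\leq a$, define
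\[
\kappa_k:=\frac{d_k}{r_k},\qquad \ell_k:=\sum_{l=k}^{b-1}r_l,\qquad\text{and put}\qquad B:=\sqrt h,\quad \Theta:=128L^2.
\]

\textbf{Step 1.} We collect some estimates which hold for all $k\leq a$. Summing \eqref{eq:sweep}, we get
\begin{equation}\label{eq:A}
\|y^b-w\|^2\leq\|y^k-w\|^2+4L\,r(w)\,\ell_k,\qquad w\in\HH.
\end{equation}
Since $d_b\leq d_k/2$, Lemma \ref{lem:fejer} gives
\begin{equation}\label{eq:B}
\tfrac12d_k\leq\|y^k-y^b\|\leq2d_k.
\end{equation}
Taking $w=y^k$ in \eqref{eq:A}, we therefore obtain
\begin{equation}\label{eq:C}
\ell_k\geq\frac{\kappa_kd_k}{16L}.
\end{equation}
By \eqref{eq:decrease}, $r_l^2\leq L(d_l^2-d_{l+1}^2)$ for all $l$. This implies
\begin{equation}\label{eq:D}
r_k\leq2L\kappa_k(d_k-d_{k+1})\qquad\text{and}\qquad \ell_a\leq\sqrt{hL}\,d_a\leq LBd_a.
\end{equation}

\textbf{Step 2.} Suppose that $\kappa_0>B\Theta^N$ for an integer $N\geq1$. For $t=1,\ldots,N$, let $k_t$ be the last index $k\leq a$ with $\kappa_k>B\Theta^t$, and let $\Delta_t:=d_{k_t}$. Note that $k_N\leq\ldots\leq k_1$. For $k_t\leq k\leq a$, the first inequality in \eqref{eq:D}, applied to the indices strictly between $k_t$ and $k$, and the bound $r_{k_t}\leq\Delta_t$ yield
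\begin{equation}\label{eq:E}
\ell_{k_t}\leq\Delta_t+2LB\Theta^t(\Delta_t-d_k)+\ell_k.
\end{equation}
For $k=a$, this and \eqref{eq:D} give
\begin{equation}\label{eq:F}
\ell_{k_t}\leq3LB\Theta^t\Delta_t.
\end{equation}
Now let $t\geq2$ and take $k=k_{t-1}$ in \eqref{eq:E}. We bound the left-hand side from below by \eqref{eq:C}, bound $\ell_{k_{t-1}}$ by \eqref{eq:F}, and divide by $B\Theta^t\Delta_t$. The result is
\[
\frac1{16L}\leq2L\Big(1-\frac{\Delta_{t-1}}{\Delta_t}\Big)+\frac{4L}{\Theta}.
\]
By the choice of $\Theta$, this means that
\begin{equation}\label{eq:G}
\Delta_{t-1}\leq\beta\Delta_t,\qquad\text{where }\beta:=1-\frac1{64L^2}.
\end{equation}

\textbf{Step 3.} Let $v_t:=y^{k_t}-y^b$ and $u_t:=v_t/\|v_t\|$. For $t'<t$, we apply \eqref{eq:A} with $k=k_{t'}$ and $w=y^{k_t}$. Since $r(w)\leq\Delta_t/(B\Theta^t)$, estimate \eqref{eq:F} leads to
\[
2\langle v_t,v_{t'}\rangle\leq\|v_{t'}\|^2+12L^2\,\Theta^{t'-t}\Delta_t\Delta_{t'}.
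\]
In view of \eqref{eq:B} and \eqref{eq:G},
\[
\langle u_t,u_{t'}\rangle\leq2\beta^{t-t'}+24L^2\,\Theta^{t'-t}\leq3\beta^{t-t'}.
\]
Hence $\sum_{t,t'}\langle u_t,u_{t'}\rangle_+\leq6N/(1-\beta)=384L^2N$, and Lemma \ref{lem:vectors} shows that $N\leq768L^2D$. The assumption made in Step 2 is therefore false for $N=\lfloor768L^2D\rfloor+1\leq769L^2D$. Thus $\kappa_0\leq B\Gamma^D$, which is (i).

\textbf{Step 4.} Let $\kappa^2:=\Gamma^{2D}h$ and $n:=\lceil2L\kappa^2\rceil$. If $i+ns\leq j$, then (i) and \eqref{eq:decrease} give $d(x^{i+ns},C)^2\leq e^{-2}d(x^i,C)^2$. Otherwise $j+h<i+ns+h$, and $d(x^{j+h},C)\leq\frac12d(x^i,C)$ by \eqref{eq:halving}. Since $ns+h\leq4sL\kappa^2$, statement (ii) follows in both cases.
\end{proof}

\begin{remark}
The proof uses only inequality \eqref{eq:sweep} and Fej\'er monotonicity. By \eqref{eq:one}, it also applies to the remotest-set projection method, with $s=L=1$. Firm nonexpansivity alone would not suffice: along the orbits of the proximal operator of $|\cdot|$ on $\RR$, the halving time falls from about $|x^0|/2$ to one.
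\end{remark}

\subsection{Necessity of linear regularity}

\begin{corollary}\label{cor:errorbound}
Let $\dim\HH=D<\infty$. If an exact orbit $\{x^k\}_{k\geq i}$ satisfies $\liminf_kd(x^k,C)^{1/k}\leq q<1$, then
\begin{equation}\label{eq:kappaq}
d(x^i,C)\leq\kappa_q\,r(x^i),\qquad\text{where }\kappa_q:=\Gamma^D\sqrt{\frac2{1-q}}.
\end{equation}
\end{corollary}

\begin{proof}
Let $h:=\lceil1/(1-q)\rceil$, so that $h\leq2/(1-q)$ and $q^h<\frac12$. If \eqref{eq:halving} failed for every $j\geq i$, we would have $d(x^k,C)\geq2^{-\lceil(k-i)/h\rceil}d(x^i,C)>0$, and the lower limit would be at least $2^{-1/h}>q$. Hence Theorem \ref{th:speed}(i) applies.
\end{proof}

Consequently, the order $1-c/\kappa^2$ of the known linear rates is correct for every family of sets and every admissible choice of strings and weights, and not only in the worst case.

\begin{theorem}\label{th:twosided}
Let $\dim\HH=D<\infty$ and let $S$ be a closed ball centered at a point of $C$. Let $\kappa\in[1,\infty]$ be the smallest constant for which the family is $\kappa$-linearly regular over $S$, and let
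\[
\rho:=\sup_{x^0\in S}\ \limsup_{k\to\infty}\|x^k-x^\infty\|^{1/k},
\]
where $\{x^k\}$ is the exact orbit of $x^0$. Then, with the convention $1/\infty=0$,
\[
\frac1{2sL\kappa^2}\leq1-\rho\leq\frac{2\Gamma^{2D}}{\kappa^2}.
\]
\end{theorem}

\begin{proof}
The orbits stay in $S$. Hence \eqref{eq:decrease} and Lemma \ref{lem:fejer} give $\rho\leq(1-1/(L\kappa^2))^{1/(2s)}$, which implies the first inequality. The second one is trivial for $\rho=1$, and otherwise it is Corollary \ref{cor:errorbound} with $q=\rho$.
\end{proof}

\subsection{Three linear subspaces}

The dimension has to enter these results even for the classical cyclic method.

\begin{example}\label{ex:subspaces}
Let $\psi(z):=1-(1-z)^{1/3}=\sum_{l\geq1}c_lz^l$, where $c_l>0$ and $\sum c_l=1$. For $|z|\leq1$, the number $1-\psi(z)$ has modulus less than $3/2$ and argument in $[-\pi/6,\pi/6]$. Hence $\psi(z)$ lies in the triangle spanned by the cube roots of unity, that is, $1+2\operatorname{Re}(\zeta\psi(z))\geq0$ whenever $\zeta^3=1$. Let $Q$ be the $n\times n$ Toeplitz matrix with symbol $\psi$. Then $Q^n=0$ and $\mathrm{Id}+\zeta Q+\bar\zeta Q^{\mathsf T}\geq0$ for these $\zeta$. Therefore the real block circulant matrix
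\[
\begin{pmatrix}\mathrm{Id}&Q^{\mathsf T}&Q\\ Q&\mathrm{Id}&Q^{\mathsf T}\\ Q^{\mathsf T}&Q&\mathrm{Id}\end{pmatrix}
\]
is positive semidefinite; this is the argument behind Mirman's dilation theorem, see \cite{CL}. Factoring it, we obtain isometries $V_1,V_2,V_3\colon\RR^n\to\RR^{3n}$ with $V_{i+1}^{\mathsf T}V_i=Q$, indices being taken modulo $3$. Let $C_i$ be the range of $V_i$. Since $P_{C_{i+1}}V_i=V_{i+1}Q$, cyclic projections reach the origin after $n+1$ projections from any starting point. In particular, $C=\{0\}$.

For $y:=n^{-1/2}(1,\ldots,1)$ we have $\langle Qy,y\rangle=\sum_{l<n}c_l(1-l/n)\to1$ as $n\to\infty$. Thus $d(V_1y,C)=1$, whereas $r(V_1y)^2\leq2-2\langle Qy,y\rangle\to0$. So $\rho=0$ for every $n$, and $\kappa\to\infty$.
\end{example}

\section{Perturbed and superiorized orbits}\label{sec:inexact}

An error bound along an inexact orbit yields a rate for this orbit in any Hilbert space.

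\begin{lemma}\label{lem:rate}
Let $\{x^k\}$ be an inexact orbit such that $d(x^k,C)\leq\kappa r(x^k)$ for all $k$, where $\kappa\geq2$. Put $\bar q:=(1-1/(L\kappa^2))^{1/(2s)}$. Then $x^k\to x^\infty\in C$ and
\begin{equation}\label{eq:rate}
\|x^k-x^\infty\|\leq4\bar q^{\,k}d(x^0,C)+4\sum_{l<k}\bar q^{\,k-l}e_l+\sum_{l\geq k}e_l.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:decrease} and Lemma \ref{lem:fejer}, $d(x^{k+s},C)\leq\bar q^{\,s}d(x^k,C)+\sum_{l=k}^{k+s-1}e_l$. For $k<s$ we use $d(x^k,C)\leq d(x^0,C)+\sum_{l<k}e_l$. By induction,
\[
d(x^k,C)\leq\bar q^{\,-s}\Big(\bar q^{\,k}d(x^0,C)+\sum_{l<k}\bar q^{\,k-l}e_l\Big),
\]
which tends to zero. Since $\bar q^{\,s}\geq\frac12$, the last part of Lemma \ref{lem:fejer} gives \eqref{eq:rate}.
\end{proof}

We can now remove the unknown constants $c_i$ from \eqref{eq:BRZ}. No regularity is assumed.

\begin{theorem}[Resilience of the linear rate]\label{th:resilience}
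Let $\dim\HH=D<\infty$ and $q\in(0,1)$. Let $\{x^k\}$ be an inexact orbit and assume that, for every $i$, the sequence $\{T_k\cdots T_ix^i\}_{k\geq i}$ converges linearly with ratio $q$. Then \eqref{eq:rate} holds with
\[
\bar q=\Big(1-\frac{1-q}{2L\,\Gamma^{2D}}\Big)^{1/(2s)}.
\]
In particular, if $e_k=O(a^k)$ for some $a\in(0,1)$, then $\{x^k\}$ converges linearly with every ratio in $(\max\{a,\bar q\},1)$.
\end{theorem}

\begin{proof}
Corollary \ref{cor:errorbound} gives $d(x^i,C)\leq\kappa_qr(x^i)$ for all $i$, so Lemma \ref{lem:rate} applies.
\end{proof}

\begin{corollary}[Superiorization]
Let $\dim\HH<\infty$ and $x^{k+1}:=T_k(x^k-\beta_kv^k)$, where $\{v^k\}$ is bounded and $\beta_k=O(a^k)$ for some $a\in(0,1)$. If the unperturbed method, restarted from the points $x^i$, converges linearly with a common ratio, then $\{x^k\}$ converges linearly.
\end{corollary}

\begin{proof}
Since $T_k$ is nonexpansive, $\{x^k\}$ is an inexact orbit with $e_k=|\beta_k|\,\|v^k\|$.
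\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Corollary \ref{cor:errorbound} gives (b)$\Rightarrow$(a), and (c)$\Rightarrow$(b) is obvious. By Lemma \ref{lem:fejer}, all the orbits in (c) stay in one bounded set. Hence (a)$\Rightarrow$(c) follows from Lemma \ref{lem:rate}.
\end{proof}

It is not enough to assume that each exact orbit converges linearly with a ratio of its own.

\begin{example}
For $u,\xi\in\RR$, define the convex functions
\[
\phi(\xi):=\int_0^{\xi_+}\exp(-t^{-4})\,dt,\qquad g(u,\xi):=\max\Big\{\xi_+^2,\ \max_{0\leq t\leq1}t^4(\xi+2tu-t^2)\Big\}.
\]
In $\RR^3$, let $C_1:=\{(u,\xi,z)\mid z\geq g(u,\xi)\}$, $C_2:=\{(u,\xi,0)\mid u\geq\phi(\xi)\}$ and $T_k:=T:=P_{C_2}P_{C_1}$. Then $C=\{(u,\xi,0)\mid u\geq0,\ \xi+\chi(u)\leq0\}$, where $\chi(u):=\max_{0\leq t\leq1}(2tu-t^2)\leq u^2$. For $x=(u,\xi,0)\in C_2$, we have $d(x,C)\leq(\xi+\chi(u))_+$. If, in addition, $0<\xi\leq17^{-3}$ and $u\leq4\xi$, then
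\begin{equation}\label{eq:parabola}
Tx=(u,\eta,0),\qquad\text{where }\eta+2\eta^3=\xi.
\end{equation}
Indeed, $(u,\eta,\eta^2)$ is the projection of $x$ onto $\{z\geq\xi_+^2\}\supseteq C_1$. It belongs to $C_1$, because $u\leq8\eta$ and $t^4(17\eta-t^2)\leq(17\eta)^3\leq\eta^2$.

\emph{Every exact orbit converges linearly.} Let $x^k=(u_k,\xi_k,0)\in C_2\setminus C$ be an orbit with limit $(\bar u,\bar\xi,0)$; then $\bar\xi=-\chi(\bar u)$. Suppose that $\bar u=0$. Then the limit is the origin and $u_k\leq\|x^k\|\leq2d(x^k,C)\leq2\xi_k+2u_k^2$. Thus $u_k\leq4\xi_k$ and $\xi_k>0$ for large $k$. By \eqref{eq:parabola}, $u_k$ is eventually constant, and it is positive since $u_k\geq\phi(\xi_k)$. This contradiction shows that $\bar u>0$. Taking $t=\min\{u_k,1\}$, we see that $g(u_k,\xi_k)\geq c\,d(x^k,C)$ for some $c>0$ and all large $k$. As $g$ is locally Lipschitz, the quotient $d(x^k,C)/r(x^k)$ is bounded, and Lemma \ref{lem:rate} applies.

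\emph{Some inexact orbit with superexponentially small errors does not.} Let $\xi_0:=17^{-3}$, $\xi_{k+1}+2\xi_{k+1}^3=\xi_k$ and $x^k:=(\phi(\xi_k),\xi_k,0)$. Since $\xi_{k+1}^{-2}-\xi_k^{-2}\to4$, we have $d(x^k,C)\geq\xi_k\sim(4k)^{-1/2}$. On the other hand, \eqref{eq:parabola} gives $\|x^{k+1}-Tx^k\|\leq\phi(\xi_k)=O(\exp(-k^2))$.
\end{example}

\section{The dimension revisited}\label{sec:dimension}

In this section $M=5$ and
\begin{equation}\label{eq:five}
T_k:=P_{C_5}P_{C_{\nu_k}},\qquad\nu_k\in\{1,2,3,4\},
\end{equation}
with one fixed control $\{\nu_k\}$. Our examples pass the error from a slow coordinate to a slightly faster one, again and again. This idea comes from Miller's example of a parabolic equation without backward uniqueness \cite{Miller}. The additional difficulty here is that every orbit of a nonlinear system has to become fast.

\subsection{The control}

Let $f_1,f_2,\ldots$ be the standard unit vectors. Put $\lambda_i:=100^{1-i}$, $a_1:=b_1:=f_1$, and
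\[
a_i:=f_i-f_{i-1},\qquad b_i:=2f_i+f_{i-1}\qquad\text{for }i\geq2.
\]
For $\pi\in\{0,1\}$ and every dimension $j$, define operators on $\RR^j$ by
\begin{equation}\label{eq:letters}
F_\pi x:=x-\sum_{i}\lambda_i\langle a_i,x\rangle_+\,a_i,\qquad G_\pi x:=x-\sum_{i}\lambda_i\langle b_i,x\rangle_+\,b_i,
\end{equation}
where the sums run over $i\leq j$ with $i\equiv\pi\pmod2$. The vectors in each sum have disjoint supports, and $\lambda_i\|a_i\|^2,\lambda_i\|b_i\|^2\leq1$. Hence these four operators are nonexpansive. We call them \emph{letters} and read words from left to right. In the \emph{model system}, a letter $X$ acts on the orthant $\RR^j_+$ by $x\mapsto(Xx)_+$.

Let $E$ be the word $F_0F_1G_0G_1$ and put $V_1:=E$. For $i\geq2$ with parity $\pi$, the word $V_i$ is obtained as follows. Write $1/\lambda_i$ letters $F_\pi$, followed by $1/\lambda_i$ letters $G_\pi$; we call these letters \emph{regular}. Insert $E$ after every $10^6$ regular letters, and append one more $E$. The length of $V_i$ satisfies $|V_i|\leq7/\lambda_i$. Finally, define
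\[
U_1:=V_1,\quad U_2:=V_2,\quad U_i:=U_{i-2}V_i\ \ (i\geq3),\qquad W_n:=U_nU_{n-1}\cdots U_1.
\]

\begin{lemma}\label{lem:word}
For $j\leq n$, the word $W_n$ maps all of $\RR_+^j$ to the origin in the model system.
\end{lemma}

\begin{proof}
For the current state $x$, put $\mu_i:=\max_{l\geq i}x_l$ for $1\leq i\leq j$, $\mu_{j+1}:=0$ and $\mu_0:=\mu_1$. By \eqref{eq:letters}, a coordinate $x_l$ can increase only to a value not exceeding $x_{l+1}$. Hence no letter increases any $\mu_i$. Moreover,
\begin{equation}\label{eq:change}
\text{one letter changes $x_l$ by at most }6\lambda_l\mu_{l-1}.
\end{equation}
We show by induction on $i\leq j$ that $\mu_i\leq2\mu_{i+1}$ after $U_i$ has been applied to any state. The lemma follows, since $U_j,\ldots,U_1$ then annihilate $\mu_j,\ldots,\mu_1$ in turn.

It suffices to find a moment during the final subword $V_i$ at which $\mu_i=\mu_{i+1}=:\mu$. Indeed, from then on $\mu_i\leq\mu$, while by \eqref{eq:change} the value $\mu_{i+1}$ decreases by at most $6\lambda_{i+1}\mu|V_i|\leq0.42\mu$. For $i=1$, such a moment comes right after the letter $F_1$, which sets $x_1$ to zero.

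Let $i\geq2$ and suppose that $x_i>\mu_{i+1}\geq0$ throughout $V_i$. By homogeneity we may assume that $\mu_{i-1}=\max\{x_{i-1},x_i\}=1$ at the beginning of $V_i$. Then $\mu_{i-2}\leq2$, by the induction hypothesis if $i\geq3$ and by definition if $i=2$. We follow the pair $(y,z):=(x_{i-1},x_i)$ up to the last regular letter. By \eqref{eq:change}, each inserted letter moves it by at most $13\lambda_{i-1}$. There are at most $8\cdot10^{-6}/\lambda_i$ such letters, so these displacements sum to less than $0.02$. Since $z$ stays positive, a regular letter acts on the pair through the $i$th term of \eqref{eq:letters}, followed by $y\mapsto y_+$. These are nonexpansive maps of the plane.

Now apply only these maps to the initial pair. The letters $F_\pi$ preserve $y+z\geq1$ and multiply $(z-y)_+$ by $1-2\lambda_i$. After all of them,
\[
2y-z=\tfrac12(y+z)-\tfrac32(z-y)\geq\tfrac12-\tfrac32e^{-2}>\tfrac14\qquad\text{and}\qquad0<y+2z\leq3.
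\]
The letters $G_\pi$ preserve $2y-z$ and multiply $y+2z$ by $1-5\lambda_i$; in particular, $y$ never becomes negative. At the end,
\[
z=\tfrac15\big(2(y+2z)-(2y-z)\big)\leq\tfrac15\big(6e^{-5}-\tfrac14\big)<-0.04.
\]
By nonexpansivity, the true value of $x_i$ differs from this by less than $0.02$. This contradicts $x_i>0$.
\end{proof}

We number the four letters by $1,\ldots,4$ and let the control $\{\nu_k\}$ be the concatenation of \emph{rounds} $t=1,2,\ldots$. Round $t$ consists of $E$, followed by all those $W_n$ for which $2^n|W_n|$ divides $t$. The first $t$ rounds have at most $5t$ letters. Hence, with $R_n:=5\cdot2^n|W_n|$,
\begin{equation}\label{eq:density}
\text{the first $k$ letters contain at least $\lfloor k/R_n\rfloor$ disjoint copies of $W_n$.}
\end{equation}
Any $10^6+7$ consecutive letters contain a copy of $E$. So \eqref{eq:five} is an almost cyclic method which satisfies \eqref{eq:standing} with $m=2$, $\omega=1$ and $s=10^6+7$.

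\subsection{Exponential dependence on the dimension}

Statements (i) and (ii) below show that the factor $\Gamma^D$ in Theorem \ref{th:speed} and Corollary \ref{cor:errorbound} cannot be replaced by a subexponential function of $D$. Statement (iii) is needed in the next subsection.

\begin{theorem}\label{th:block}
For every $n\geq1$ and $q\in(0,1)$, there are closed and convex sets $C_1,\ldots,C_5\subseteq\RR^{2n}$ containing the origin, and a unit vector $v$, such that the following statements hold:
\begin{enumerate}[(i)]
\item Every exact orbit of \eqref{eq:five} converges linearly with ratio $q$.
\item $v/2\in C_5$, $d(v/2,C)=\frac12$ and $r(v/2)\leq2\cdot10^{1-n}$.
\item $C_i-tv\subseteq C_i$ for all $i$ and $t\geq0$, and every point of $C_5$ of norm at least one belongs to $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify $x\in\RR^n$ with $(x,0)\in\RR^n\times\RR^n$. Choose $\theta\in(0,\frac1{20}]$ so small that $3|W_n|\sqrt\theta\leq q^{R_n}$.

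\textbf{Step 1.} Let $X$ be the letter with number $\nu$. Let $c_i$ be the vectors $a_i$ or $b_i$ occurring in its definition on $\RR^n$, and let $t_i:=(1/\lambda_i-\|c_i\|^2)^{1/2}$. Define
\[
C_\nu:=\{(x,z)\mid\langle c_i,x\rangle\leq t_iz_i\text{ for all these }i\}.
\]
The normals $(c_i,-t_if_i)$ are mutually orthogonal and have squared norms $1/\lambda_i$. Therefore the first component of $P_{C_\nu}(x,0)$ is $Xx$, and $d(x,C_\nu)^2=\sum_i\lambda_i\langle c_i,x\rangle_+^2$. Let $v$ be the unit vector in the direction of $(\theta^{n-1},\ldots,\theta,1)$, and put
\[
K_j:=\{x\in\RR^j\mid\theta x_i\leq x_{i-1}\text{ for }2\leq i\leq j\},\qquad C_5:=\{x\in K_n\mid x_1\leq v_1(1-\|x\|)\}.
\]
Thus $T_kx=P_{C_5}X_kx$ for $x\in\RR^n$, where $X_k$ is the letter with number $\nu_k$. If $x\in K_n$ and $x_1\leq0$, then $0\geq x_1\geq\ldots\geq x_n$, so that $x\in C_1\cap\ldots\cap C_4$. Since $a_1=f_1$, it follows that
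\[
C=\{x\in C_5\mid x_1\leq0\}.
\]
Statement (iii) follows from this, the triangle inequality, and the relations $\pm v\in K_n$ and $\langle c_i,v\rangle\geq0$. Clearly $v/2\in C_5$. Since $C$ lies in the negative orthant and contains $0$, we have $d(v/2,C)=\frac12$. Finally, $r(v/2)^2\leq\frac94\sum_i\lambda_i\theta^{2(n-i)}\leq3\lambda_n$, which proves (ii).

\textbf{Step 2.} Consider an exact orbit. After one iteration it lies in $C_5$, and it converges to some $p\in C$. We may assume that it never reaches $C$. Then $x_1^k>0$ and $\|x^k\|<1$. Since the norms are nonincreasing, we get $p_1=0$ and $\|p\|<1$. Let $j$ be maximal with $p_1=\ldots=p_j=0$. For $i>j$ we have $p_i<p_{i-1}\leq0$, and so $\langle a_i,p\rangle<0$ and $\langle b_i,p\rangle<0$. Hence, for large $k$, the terms with $i>j$ in \eqref{eq:letters} vanish at $x^k$.

Furthermore, the constraints $x_1\leq v_1(1-\|x\|)$ and, if $j<n$, $\theta x_{j+1}\leq x_j$ are strict at $p$. They are therefore strict at $x^{k+1}$ for large $k$, and deleting them does not change the projection of $X_kx^k$. The remaining constraints do not couple the first $j$ coordinates with the others. Thus, for large $k$, the last $n-j$ coordinates are constant, and the vector $y^k$ of the first $j$ coordinates satisfies
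\[
y^{k+1}=P_{K_j}X_ky^k\qquad\text{and}\qquad\|y^k\|=\|x^k-p\|.
\]
In $\RR^j$, no letter increases the last coordinate, and by \eqref{eq:recession} neither does $P_{K_j}$. Since $y_j^k\to0$, we get $y_j^k\geq0$. As $y^k\in K_j$, this implies $y^k\in\RR_+^j$.

\textbf{Step 3.} We compare $\{y^k\}$ with the model system. Let $y:=X_ky^k$, so that $\|y\|\leq\|y^k\|$. The vector with coordinates $\sum_{l\geq i}\theta^{l-i}(y_l)_+$ belongs to $K_j$ and lies within $2\theta\|y\|$ of $y_+$. Hence $\|y-y^{k+1}\|\leq\|y-y_+\|+2\theta\|y\|$. Since $y_+$ is the projection of $y$ onto $\RR_+^j$, which contains $y^{k+1}$, inequality \eqref{eq:proj} gives
\[
\|y^{k+1}-y_+\|^2\leq\|y-y^{k+1}\|^2-\|y-y_+\|^2\leq9\theta\|y^k\|^2.
\]
The model system is nonexpansive and $\|y^k\|$ is nonincreasing. By Lemma \ref{lem:word}, every sufficiently late copy of $W_n$ therefore multiplies $\|y^k\|$ by at most $3|W_n|\sqrt\theta\leq q^{R_n}$. Statement (i) now follows from \eqref{eq:density}.
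\end{proof}

\subsection{Infinite-dimensional spaces}

We now couple infinitely many of these examples in such a way that an exact orbit moves in only finitely many of them, while small errors can activate one after another.

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
It suffices to construct the example in a separable space and to add the orthogonal complement of this space to all five sets.

\textbf{Step 1.} We choose times $0=k_1<k_2<\ldots$ and examples from Theorem \ref{th:block} with ratio $q/2$, which we call \emph{blocks}. Block $l$ consists of sets $C_1^l,\ldots,C_5^l\subseteq\HH_l:=\RR^{2n_l}$ with intersection $C^l$, and of a unit vector $v^l$. Let $\{w_l^k\}_{k\geq k_l}$ denote its exact orbit which starts from $v^l/2$ at time $k_l$, and let $p^l$ be the limit of this orbit.

Given $k_l$, put $\varepsilon_l:=4^{-l}q^{k_l}$ and choose $\tau_l\geq k_l$ with $\alpha_{\tau_l}\leq\varepsilon_l/4$. Each $T_k$ moves $v^l/2$ by at most $2\cdot10^{1-n_l}$ and is nonexpansive. We can therefore choose $n_l\geq l$ so large that
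\begin{equation}\label{eq:slow}
d(w_l^{\tau_l},C^l)\geq\tfrac14.
\end{equation}
Next, choose $k_{l+1}>\tau_l$ with $\|w_l^{k_{l+1}}-p^l\|\leq q^{k_{l+1}}$, and put $u_l:=q^{k_{l+1}}/(4l)$.

Let $\HH:=\RR\oplus\HH_1\oplus\HH_2\oplus\ldots$, and write its points as $(u,\varepsilon_1w_1,\varepsilon_2w_2,\ldots)$. For $\nu\leq4$, let $C_\nu$ be given by the conditions $w_l\in C_\nu^l$, $l\geq1$. Let $C_5$ be given by
\begin{equation}\label{eq:coupling}
w_l\in C_5^l,\qquad\langle v^l,w_l\rangle\leq1-lu,\qquad u_l\,d(w_l,C^l)\leq u\qquad\text{for all }l\geq1.
\end{equation}
These five sets are closed and convex, and they contain the origin.

\textbf{Step 2.} On $C_5$, the operator $T_k$ keeps $u$ fixed and acts on each $w_l$ as it does in block $l$. Indeed, this would be the case if $C_5$ were defined by the first condition in \eqref{eq:coupling} alone. The block operators do not increase $d(w_l,C^l)$, and by \eqref{eq:recession} and Theorem \ref{th:block}(iii) they do not increase $\langle v^l,w_l\rangle$. So the point obtained in this way satisfies all of \eqref{eq:coupling}, and it is also the projection onto $C_5$.

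Every exact orbit lies in $C_5$ after one iteration, and then $u\geq0$ is constant. If $u=0$, the third condition in \eqref{eq:coupling} shows that the orbit has reached $C$. If $u>0$, then for $l\geq2/u$ the second condition gives $\|w_l\|\geq1$, and hence $w_l\in C^l$ by Theorem \ref{th:block}(iii). Thus only finitely many blocks move, and the orbit converges linearly with ratio $q$.

\textbf{Step 3.} For $k_l\leq k<k_{l+1}$, let $x^k$ be the point with
\[
u=u_l,\qquad w_j=p^j\ \ (j<l),\qquad w_l=w_l^k,\qquad w_j=-ju_lv^j\ \ (j>l).
\]
It belongs to $\HH$, because $\sum_jj\varepsilon_j<1$. It also belongs to $C_5$: we have $w_j\in C^j$ for $j\neq l$, $d(w_l,C^l)\leq\frac12$, $\langle v^j,w_j\rangle\leq\frac12\leq1-ju_l$ for $j\leq l$, and $\langle v^j,w_j\rangle=-ju_l$ for $j>l$. By Step 2, $x^{k+1}=T_kx^k$ unless $k+1=k_{l+1}$ for some $l$. In that case,
\[
\|x^{k+1}-T_kx^k\|\leq u_l+\varepsilon_l\|w_l^{k_{l+1}}-p^l\|+\frac{\varepsilon_{l+1}}2+u_l\sum_{j>l}j\varepsilon_j\leq q^{k_{l+1}}\leq q^k.
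\]
Every point of $C$ has $w_l\in C^l$. Hence \eqref{eq:slow} gives $d(x^{\tau_l},C)\geq\varepsilon_l/4\geq\alpha_{\tau_l}$ for all $l$.

Finally, the bounded sequence $\{x^{k_l}\}$ satisfies $d(x^{k_l},C)\geq\varepsilon_l/2$ and $r(x^{k_l})\leq2\varepsilon_l10^{1-n_l}$. Thus the family is not boundedly linearly regular.
\end{proof}

\begin{remark}
The sequence $y^0:=x^0$, $y^{k+1}:=T_kx^k$ satisfies $y^{k+1}=T_k(y^k+(x^k-y^k))$ with $\|x^k-y^k\|\leq q^k$. So the linear rate is also lost when the perturbations are applied before the operators, as in superiorization. The control in our example is almost cyclic but not periodic. We do not know whether Theorem \ref{th:main}(ii) holds for the cyclic method.
\end{remark}

\end{document}
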